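# A sharp high-dimensional lower bound for matrix-free interior point methods with locally computed preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract** The matrix-free interior point method of Gondzio uses more than products with the $m\times n$ constraint matrix $A$. Its preconditioner needs the diagonal and selected columns of the normal equation matrix, so lower bounds for matrix-vector algorithms do not apply to it. We prove lower bounds in a model which allows such access. Besides computing exact products, a randomized method may read $K$ rows per round, obtain $K$ arbitrary bits about $A$, and obtain further bits which depend on at most $K$ rows each, with at most $K$ bits involving any one row. We fix the number of rounds, allow $K=m^c$ for some $c>0$ depending on that number, and let $m$ grow. The best worst-case error for the regularized normal equation after $q$ rounds of products with $A^T$ then tends to that of the *unpreconditioned* Chebyshev iteration. In the same model, an $\varepsilon$-optimal solution of a well-scaled linear program requires $\Omega(1/\varepsilon)$ such rounds. The dimension needed by the proofs is very large.

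**Keywords** Linear programming · Matrix-free · Interior point methods · Preconditioners · Lower bounds · Information-based complexity

## 1 Introduction

Gondzio [6] solves the Newton systems of an interior point method (IPM) in two steps. First, primal and dual regularizations $\gamma^2$ and $\delta^2$ bound the condition number of the normal equation by $1+\sigma^2/(\gamma\delta)^2$, where $\sigma\ge\|A\|$. Conjugate gradients (CG) then converge at a rate of about $1-2\gamma\delta/\sigma$ [6, (42)–(43)]. Second, since this is slow, the system is preconditioned with a partial Cholesky factor and the diagonal of the remaining Schur complement. This preconditioner has been analysed further in [1] and extended in [8].

We ask whether the second step, or any replacement for it built from similar information, can improve the guarantee delivered by the first.

For methods which use *only* matrix-vector products, CG is known to be optimal up to a constant factor. This is classical for deterministic methods [10]. For randomized methods it was proved up to logarithmic factors in [4], and recently without them by Dereziński, Epperly and Meyer [5] and by Shamir [13]. These are the closest results to ours.

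They do not answer the question. The algorithm of [6] also calls a function which returns the diagonal of the normal equation matrix for the current scaling. This function is nonlinear in $A$, involves every entry, and is not invariant under rotations. Nor can its output be dismissed by counting bits, because a single diagonal is as long as the solution itself.

We prove that the answer is negative in high dimension. Our model allows $m^{1+c}$ adaptively chosen bits of side information, provided that each depends on few rows of $A$ and no row is used too often. It covers partial Cholesky decomposition of rank up to about $m^c$ with *any* pivoting rule. It also covers diagonals for adaptively chosen scalings, and block diagonal, banded or other sparse parts of the normal equation matrix, delivered to finitely many bits. For a fixed number of rounds and $m\to\infty$, none of this improves on the Chebyshev bound, not even by a constant factor (Theorem 2.1). A complete IPM run obeys the lower bound of first-order methods (Theorem 2.2). To our knowledge these are the first such bounds which allow this kind of access. The price is the dimension, which is polynomial in [5] and at least doubly exponential in the number of rounds in our proof.

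Several ingredients are borrowed. Randomly embedded chains appear in [16], and the chain used for linear programming resembles those in [11]. Hiding vectors under Gaussian noise and bounding the growth of information follows [14]. Adaptive choices are controlled by mutual information as in [12], and the extremal spectrum for CG is due to Greenbaum [7]. Lower bounds for distributed estimation [3] allow arbitrary bits, but rely on their being computed from disjoint data. The new step here, Lemma 4.2, treats overlapping, adaptively chosen sets of rows together with exact products.

Section 2 defines the model and states the results. Section 3 introduces the hard instance. Sections 4 and 5 bound the information supplied by bits and by products, respectively. Section 6 derives the theorems and Sect. 7 concludes.

## 2 Access to problem data in matrix-free methods

For a linear program with diagonal scaling $\Theta\succ0$ and uniform regularization, the normal equation is

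$$Gy=h,\qquad G=A(\Theta^{-1}+\gamma^2I)^{-1}A^T+\delta^2I. \tag{1}$$

If $\|A\|\le\sigma$, the spectrum of $G$ lies in $[\delta^2,\kappa\delta^2]$, where $\kappa=1+\sigma^2/(\gamma\delta)^2$. We write $\|y\|_G^2=y^TGy$. Using $q$ products with $G$, the Chebyshev iteration achieves relative error in this norm at most

$$E_q(\kappa)=\frac{1}{\mathcal T_{q+1}\!\left(\frac{\kappa+1}{\kappa-1}\right)}=\frac{1}{\cosh\big(2(q+1)\operatorname{arsinh}(\gamma\delta/\sigma)\big)}, \tag{2}$$

where $\mathcal T_{q+1}$ is the Chebyshev polynomial. CG achieves the same with one more product.

A *$(q,T,K)$-method* knows all data except $A$, may use randomness and unlimited computation, and satisfies the following assumptions.

**Assumption A1** *The method makes $T$ rounds of queries, each chosen measurably from earlier answers. A schedule fixed in advance marks at most $q$ rounds as transposed. In a transposed round the method obtains $A^Ty$ for at most $K$ vectors $y$. In any other round it may obtain $Ax$ for at most $K$ vectors $x$, read at most $K$ rows of $A$, and ask questions. Products and rows are exact.*

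**Assumption A2** *A question is any measurable function of $A$ with values in $\{0,1\}$. A probe is a question which depends only on a declared set of at most $K$ rows. During the whole run each row belongs to at most $K$ probes, and at most $K$ questions are not probes.*

The rank-$k$ preconditioner of [6], with its diagonal part known to $K$ bits, takes three rounds when $k\lceil\log_2m\rceil\le K$. None of them is transposed.

1. Unrestricted questions name the pivots, whatever rule selects them.
2. The pivot rows of $A$ are read.
3. Products with $A$ give the pivot columns of $G$, and single-row probes give the diagonal of the Schur complement.

Followed by $q$ preconditioned CG steps, this is a $(q,2q+3,K)$-method. More generally, for any $\Theta$, each bit of an entry of $G$ is a probe on at most two rows.

Throughout the paper $q\ge0$ and $T\ge1$ are fixed, and

$$1\le K\le m^{c},\qquad c=2^{-T-5}. \tag{3}$$

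**Theorem 2.1** *Let $\sigma,\gamma,\delta>0$ and $\eta\in(0,1)$. There is $\theta>0$ such that, for all sufficiently large $m$, some distribution of nonsingular $m\times m$ matrices $A$ with $\|A\|\le\sigma$ and of vectors $h\neq0$ has the following property. For system* (1) *with $\Theta=\theta I$, the output $y$ of any $(q,T,K)$-method obeying* (3) *satisfies*

$$\|y-G^{-1}h\|_G\ \ge\ (1-\eta)\,E_q(\kappa)\,\|G^{-1}h\|_G$$

*with probability at least $1-\eta$.*

Since $E_q(\kappa)\ge e^{-2(q+1)\gamma\delta/\sigma}$, a guarantee of relative error $\varepsilon$ in all dimensions requires $q+1\ge\frac{\sigma}{2\gamma\delta}\log\frac1\varepsilon$. This is the rate (43) of [6], including its constant.

The second result concerns a complete run, during which $\Theta$ changes. Consider

$$\min_{\|x\|_\infty\le1}\ f(x)=\tfrac1m\|Bx-b\|_1 . \tag{4}$$

This is a linear program in nonnegative variables with constraints $B(x^+-x^-)+p^+-p^-=b$ and $x^++x^-=\mathbf 1$. Each row of its constraint matrix depends on at most one row of $B$. A product with that matrix or its transpose needs one product with $B$ or $B^T$, respectively. Hence a $(q,T,K)$-method for the constraint matrix is also one for $B$.

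**Theorem 2.2** *Let $\eta\in(0,1)$. For all sufficiently large $m$ there is a distribution of $m\times m$ matrices $B$ with $\|B\|\le2$ and of vectors $b$ with $\|b\|_\infty\le1$ such that any $(q,T,K)$-method which obeys* (3) *and returns $x$ with $\|x\|_\infty\le1$ satisfies*

$$f(x)-\min f\ \ge\ \frac1{10(q+1)}$$

*with probability at least $1-\eta$.*

The order is optimal, since the prox-method [9] attains $\mathcal O(1/q)$ using products alone.

## 3 A chain hidden in noise

A *chain matrix* is a matrix $C$ with rows $0,\dots,r$ and columns $1,\dots,r$ whose column $j$ is supported on rows $j-1$ and $j$. Fix one with $r>q$. Take three independent random matrices with independent entries:

- $U=[u_0,\dots,u_r]\in\mathbb R^{m\times(r+1)}$, with uniform signs;
- $V=[v_1,\dots,v_r]\in\mathbb R^{m\times r}$, standard Gaussian;
- $Z\in\mathbb R^{m\times m}$, standard Gaussian.

Put

$$W=L+Z,\qquad L=m^{-1/2}UCV^T=m^{-1/2}\sum_{j=1}^r w_jv_j^T, \tag{5}$$

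where $w_j=UCe_j$ is a combination of $u_{j-1}$ and $u_j$. The noise is essential. Without it, $r$ suitable rows and $r$ products would reveal the matrix with no transposed round at all.

**Proposition 3.1** *Let a $(q,T,K)$-method obeying* (3) *be given $u_0$ and access to $W$, and let it return $x\in\mathbb R^m$ with $\|x\|\le1$. For every $j>q$, both $u_j^Tx/\sqrt m$ and $v_j^Tx/\sqrt m$ tend to zero in probability as $m\to\infty$, uniformly over all such methods.*

The proof ends in Sect. 5. Until then $m$ is large, and $\lesssim$ hides constants depending only on $C$, $q$ and $T$.

We write $\mathcal I$ for mutual information and use its chain rule together with the following standard facts (see [2]).

**(F1)** For probability measures $\mu,\nu$ we have $\mathbb E_\mu\psi\le \mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\psi$. In particular,
$$\mathbb E\,\psi(\xi,O)\le\mathcal I(\xi;O)+\sup_o\log\mathbb E\, e^{\psi(\xi,o)}.$$

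**(F2)** $\mathcal I(\xi;z\mid\zeta)\le\mathbb E\,\mathrm{KL}(\text{law of }z\text{ given }\xi,\zeta\ \|\ \nu_\zeta)$ for any probability measures $\nu_\zeta$.

**(F3)** If $g$ is standard Gaussian and $\psi$ is $a$-Lipschitz, then $\log\mathbb Ee^{\psi(g)}\le\mathbb E\psi(g)+a^2/2$.

**(F4)** $\mathbb E\|Z\|^4\lesssim m^2$, and $\|Z\|\le2.5\sqrt m$ with probability tending to one.

We need two consequences of (F1). Taking $\psi$ linear shows that

$$\text{a law with density at most }e^\Lambda\text{ relative to }N(0,I)\text{ has mean of norm at most }\sqrt{2\Lambda}. \tag{6}$$

Next, let $\xi$ be a standard Gaussian or uniform sign vector. For a fixed orthogonal projector $\Pi$ and an independent standard Gaussian $g$,
$$\mathbb Ee^{\|\Pi\xi\|^2/4}=\mathbb Ee^{\xi^T\Pi g/\sqrt2}\le\mathbb Ee^{\|\Pi g\|^2/4}=2^{\operatorname{rank}\Pi/2}.$$
Hence, if $\Pi$ is determined by $O$ and has rank at most $N$, then

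$$\mathbb E\|\Pi\xi\|^2\le4\,\mathcal I(\xi;O)+2N. \tag{7}$$

We now modify the interaction in three ways.

*Determinism.* We fix the random seed. We may assume that the method respects A1 and A2 for every sequence of answers, by stopping it before any violation. We add constant dummy questions so that each round has exactly $K(m+1)$ questions.

*Noisy answers.* We flip each binary answer independently with probability $e^{-\beta}$, where $\beta=3\log m$. The probability that any answer is flipped tends to zero, so it suffices to prove the proposition for the noisy run.

*Blocks.* We partition the rows into at most $2m/d$ blocks of size at most $d=\lceil m^{1/5}\rceil$. When a row is read, we reveal its whole block. When $W^Ty$ is requested, we reveal the product of $W^T$ with the restriction of $y$ to each block. The original answers can be recovered from these.

Let $z_t$ be the resulting transcript after $t$ rounds, with $z_0=u_0$. Its linear answers amount to $\Pi_YW$ and $W\Pi_X$. Here $\Pi_X$ projects onto the span of the vectors $x$. The projector $\Pi_Y$ is *block diagonal*, and its range is spanned by the restricted vectors $y$ and the coordinate vectors of the blocks read.

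Define orthogonal projectors on the space of matrices by

$$P^\perp M=(I-\Pi_Y)M(I-\Pi_X),\qquad PM=M-P^\perp M.$$

A transcript $z$ determines $P$ and $W_z=PW$. Both projectors act on each row block separately. In particular, for fixed $z$ and a fresh Gaussian matrix $Z'$, the blocks of $P^\perp Z'$ are independent, and each is standard Gaussian on a subspace.

For each question in $z$, consider the probability of its recorded answer when the matrix is $M$. This *factor* lies in $[e^{-\beta},1]$. Let $F_z(M)$ be the product of all factors.

**Lemma 3.2** *Fix $u_0$ and any matrix $L$, and let $W=L+Z$. Relative to a measure which does not depend on $L$, the transcript $z=z_t$ has density*

$$p_L(z)=e^{-\|W_z-PL\|_F^2/2}\ \mathbb E_{Z'}F_z\big(W_z+P^\perp(L+Z')\big). \tag{8}$$

*Given $z$, the law of $W$ is that of $W_z+P^\perp(L+Z')$ reweighted by $F_z$.*

*Proof* Fix a string $\omega$ of binary answers and run the method with these answers forced. Only adaptive linear measurements remain. By Gram–Schmidt they are coordinates of $W$ along successive orthonormal directions, each determined by the previous coordinates. By induction, their density is the Gaussian term in (8), up to a power of $2\pi$, and the unmeasured part of $W$ is distributed as $P^\perp(L+Z')$. Given $W$, the actual run produces $\omega$ with probability $F_z(W)$, where $z$ is the transcript of the forced run. Multiplying by this probability and summing over $\omega$ proves both claims. □

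Call a set $\mathcal N$ of blocks *small* if $|\mathcal N|\le2K^2d$, and write $M_{\mathcal N}$ for the corresponding rows of $M$. By (3), a small set contains at most $\sqrt m$ rows. At most $2K^3d^2+K\le\sqrt m/\beta$ factors depend on it. Conditioning on the other blocks gives the following property.

**(P)** *If a law with independent blocks is reweighted by some or all of the factors, its marginal on a small set acquires a density of at most $e^{\sqrt m}$.*

Let $s(t)$ be the number of transposed rounds among the first $t$. Let $\mathcal K_s=(u_0,\dots,u_s,v_1,\dots,v_s)$, and let $\mathcal H_s$ consist of the remaining columns of $U$ and $V$. We regard $\mathcal K_{s(t)}$ as known and measure what has been learnt about the rest:

$$J_t=\mathcal I\big(\mathcal H_{s(t)};z_t\mid\mathcal K_{s(t)}\big),\qquad \bar J_t=m^{0.9}+\max_{t'\le t}J_{t'}.$$

Then $J_0=0$. Since the columns are independent,

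$$\mathcal I(u_j;z_t)\le J_t\quad\text{and}\quad\mathcal I(v_j;z_t)\le J_t\qquad\text{for }j>s(t). \tag{9}$$

**Lemma 3.3** *If a small set $\mathcal N$ is determined by $z_t$, then*
$$\mathcal I\big(\mathcal H_{s(t)};z_t,W_{\mathcal N}\mid\mathcal K_{s(t)}\big)\lesssim\bar J_t.$$

*Proof* Given $z_t$, $U$ and $V$, let $\mu$ be the law of $(P^\perp W)_{\mathcal N}$ and put $a=(P^\perp L)_{\mathcal N}$. By Lemma 3.2 and (P), $\mu$ has density at most $e^{\sqrt m}$ relative to $N(a,I)$ on the unmeasured subspace. Using (6),

$$\mathrm{KL}(\mu\|N(0,I))\le\sqrt m+\|a\|_F(2\sqrt m)^{1/2}+\tfrac12\|a\|_F^2\le2\sqrt m+\|a\|_F^2 .$$

The entries of $w_j$ are bounded, so $\|a\|_F^2\lesssim\sqrt m\,\|V\|_F^2/m$. By (F2), revealing $W_{\mathcal N}$ adds at most $\mathcal O(\sqrt m)$ to $J_t$. □

## 4 Information supplied by probes

Fix $t\ge1$ and abbreviate $s=s(t)$, $z=z_t$ and $\bar J=\bar J_{t-1}$. Split

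$$L=L^0+\Delta,\qquad \Delta=m^{-1/2}\sum_{j>s}w_jv_j^T .$$

The matrix $L^0$ is determined by $\mathcal K_s$. Let $F$ be the product of the factors of the probes, and set

$$\Xi(M)=\mathbb E_{Z'}F\big(W_z+P^\perp(L^0+M+Z')\big).$$

By (F2), $J_t\le\mathbb E\log(p_L(z)/p_{L^0}(z))$. In this ratio the dummy factors cancel, and the unrestricted questions contribute at most $e^{\beta K}$. The logarithm of the ratio of the Gaussian terms is $\langle P\Delta,W-L^0\rangle-\frac12\|P\Delta\|_F^2$. Therefore

$$J_t\ \le\ \mathbb E\log\frac{\Xi(\Delta)}{\Xi(0)}\ +\ \mathbb E\langle P\Delta,Z+\Delta\rangle\ +\ \beta K. \tag{10}$$

This section bounds the first term. We begin by showing that the Gaussian average of a bounded weight barely changes under a shift in a random direction.

**Lemma 4.1** *Let $g$ be standard Gaussian in a Euclidean space, let $\phi$ take values in $[e^{-\Lambda},1]$, and put $R(a)=\mathbb E\phi(g+a)/\mathbb E\phi(g)$. Let $a\sim N(0,\Sigma)$, where $\|\Sigma\|\le\alpha/m$ and $\operatorname{tr}\Sigma\le\alpha$. For $1\le p\le m/(2\alpha)$,*

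$$\log\mathbb E\,R(a)^p\le\Lambda+\frac{p^2}{m}\Big(\frac{\alpha^2}2+\alpha\Lambda\Big).$$

*Proof* The gradient of $\log R$ at $a$ is the mean of $g$ after reweighting by $\phi(g+a)$. By (6) its norm is at most $\sqrt{2\Lambda}$. Fact (F3) and Jensen's inequality give

$$\log\mathbb ER(a)^p\le p\log\mathbb ER(a)+p^2\alpha\Lambda/m .$$

Let $\ell$ be the density of $N(0,I+\Sigma)$ relative to $N(0,I)$, and let $\mu$ be $N(0,I)$ reweighted by $\phi$. Then $\mathbb ER(a)=\mathbb E_\mu\ell$, so

$$(\mathbb ER(a))^p\le\mathbb E_\mu\ell^p\le e^\Lambda\,\mathbb E\ell(g)^p .$$

In terms of the eigenvalues $\varsigma_i$ of $\Sigma$,

$$\log\mathbb E\ell(g)^p=-\frac12\sum_i\Big[(p-1)\log(1+\varsigma_i)+\log\big(1-(p-1)\varsigma_i\big)\Big]\le\frac{p^2}2\sum_i\varsigma_i^2\le\frac{p^2\alpha^2}{2m}.$$

Here we used $\log(1+x)\ge x-x^2/2$ and $\log(1-x)\ge-x-x^2$ for $0\le x\le\frac12$. □

Because probes overlap, $\Xi$ does not factorize over the blocks. We therefore switch $\Delta$ on one block at a time. Each step is bounded by a quantity which involves only the *previous* transcript and a small set of rows.

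**Lemma 4.2** *If $\bar J\le m$, then $\mathbb E\log\big(\Xi(\Delta)/\Xi(0)\big)\lesssim(\beta Km\bar J)^{1/2}$.*

*Proof* Let $\Delta^{(i)}$ agree with $\Delta$ on the first $i$ blocks and vanish elsewhere, and put $\rho_i=\Xi(\Delta^{(i)})/\Xi(\Delta^{(i-1)})$. We must bound $\sum_i\mathbb E\log\rho_i$.

Fix $i$. At most $Kd$ probes involve block $i$, so the product $F_i$ of their factors lies in $[e^{-\beta Kd},1]$. Let $\mathcal N$ consist of block $i$ and all blocks involved in these probes. This set is small. It is determined by $z_{t-1}$, as are the probes themselves and $P$.

Regard $F_i$ as a function $F_i(g,x)$ of the displacement from $W_z+P^\perp L^0$ within the range of $P^\perp$. Here $g$ is the displacement of block $i$, and $x$ is that of the other blocks of $\mathcal N$. With $g$ standard Gaussian, define

$$R(x,a)=\frac{\mathbb E_gF_i(g+a,x)}{\mathbb E_gF_i(g,x)} .$$

Let $a_i$ be block $i$ of $P^\perp\Delta$. Integrating over block $i$ first gives

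$$\rho_i=\mathbb E_{x\sim\nu}R(x,a_i),$$

where $\nu$ is the marginal on $\mathcal N\setminus\{i\}$ of the law of the displacement $P^\perp(\Delta^{(i-1)}+Z')$ reweighted by $F$.

By (P), $\nu$ has density at most $e^{\sqrt m}$ relative to a Gaussian law $N(a',I)$ with $\|a'\|_F\le\|\Delta_{\mathcal N}\|_F$. The density of $N(a',I)$ relative to $N(0,I)$ has second moment $e^{\|a'\|_F^2}$. For any $\lambda\ge1$, the inequalities of Jensen and Cauchy–Schwarz now give

$$\lambda\log\rho_i\le\sqrt m+\tfrac12\|\Delta_{\mathcal N}\|_F^2+\tfrac12\Psi,\qquad \Psi=\log\mathbb E_{x\sim N(0,I)}R(x,a_i)^{2\lambda}. \tag{11}$$

As in Lemma 3.3, $\mathbb E\|\Delta_{\mathcal N}\|_F^2\lesssim\sqrt m$.

The quantity $\Psi$ is a function of $V'=(v_j)_{j>s}$ and of

$$O=\big(z_{t-1},\ W_{\mathcal N},\ U,\ v_1,\dots,v_s,\ \text{answers in round }t\text{ to probes involving block }i\big).$$

Indeed, $P$ acts blockwise, so $(W_z)_{\mathcal N}$ is determined by $z_{t-1}$ and $W_{\mathcal N}$. The answers listed in $O$ are functions of $z_{t-1}$, $W_{\mathcal N}$ and fresh noise, so they carry no further information about $V'$. Also, $V'$ is independent of $(U,v_1,\dots,v_s)$ and is part of $\mathcal H_{s(t-1)}$. The chain rule and Lemma 3.3 yield

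$$\mathcal I(V';O)\le\mathcal I\big(\mathcal H_{s(t-1)};z_{t-1},W_{\mathcal N}\mid\mathcal K_{s(t-1)}\big)\lesssim\bar J. \tag{12}$$

Now fix $O$ and draw $V'$ afresh. Then $a_i$ is a centred Gaussian matrix. Its covariance has norm at most $\alpha/m$ and trace at most $\alpha$, where $\alpha$ is a constant multiple of $d$ bounding the sum of squares of the entries of all $w_j$ in block $i$. Apply Lemma 4.1 for each $x$, with $\Lambda=\beta Kd\le\bar J$ and $p=2\lambda$. Together with (F1) and (12), this gives

$$\mathbb E\Psi\lesssim\bar J+\lambda^2\beta Kd^2/m\qquad\text{for }1\le\lambda\le m/(4\alpha).$$

Choose $\lambda=d^{-1}\big(m\bar J/(\beta K)\big)^{1/2}$. This is admissible for large $m$, because $m^{0.9}\le\bar J\le m$ and $\beta\to\infty$. By (11),

$$\mathbb E\log\rho_i\lesssim d\,(\beta K\bar J/m)^{1/2}.$$

There are at most $2m/d$ blocks, and summation completes the proof. □

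## 5 Information supplied by products

We keep the notation of Sect. 4 and turn to the second term of (10).

**Lemma 5.1** $\mathbb E\langle P\Delta,Z+\Delta\rangle\lesssim(m\bar J)^{1/2}$.

*Proof* Since $P\Delta=\Pi_Y\Delta+(I-\Pi_Y)\Delta\Pi_X$,

$$\langle P\Delta,Z+\Delta\rangle\le m^{-1/2}\|Z+\Delta\|\sum_{j>s}\big(\|\Pi_Yw_j\|\,\|v_j\|+\|w_j\|\,\|\Pi_Xv_j\|\big).$$

The fourth moments of $\|Z+\Delta\|$, $\|v_j\|$ and $\|w_j\|$ are $\mathcal O(m^2)$. By Hölder's inequality it suffices to show that $\mathbb E\|\Pi_Xv_j\|^2$ and $\mathbb E\|\Pi_Yw_j\|^2$ are $\mathcal O(\bar J)$ for $j>s$.

The projector $\Pi_X$ is determined by $z_{t-1}$ and has rank at most $TK$. The first bound follows from (7) and (9).

Let $\Pi'$ project onto the span of the restricted vectors $y$. It agrees with $\Pi_Y$ on all blocks which have not been read, so

$$\|\Pi_Yw_j\|^2\le\|\Pi'w_j\|^2+TKd\,\|w_j\|_\infty^2 .$$

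The last term is $\mathcal O(\bar J)$. If $s=0$ then $\Pi'=0$. Otherwise let $t'\le t$ be the last transposed round. Then $\Pi'$ is determined by $z_{t'-1}$ and has rank at most $2qKm/d\lesssim m^{0.9}$. We have $s(t'-1)=s-1$, whereas $w_j$ involves only vectors $u_i$ with $i\ge s$. So (7) and (9) apply again. □

*Proof of Proposition 3.1* By (10) and Lemmas 4.2 and 5.1, there is a constant $c_1\ge1$ such that

$$\bar J_t\le(c_1\beta Km\bar J_{t-1})^{1/2}\qquad\text{whenever }\bar J_{t-1}\le m .$$

Starting from $\bar J_0=m^{0.9}$, induction gives

$$\bar J_t/m\le c_1\beta K\,m^{-2^{-t}/10}\qquad(0\le t\le T).$$

By (3) the right-hand side tends to zero, which also justifies each step of the induction. Hence $J_T=o(m)$. For $j>q\ge s(T)$, apply (7) and (9) to the projector onto the output $x$. Both $\mathbb E(u_j^Tx)^2$ and $\mathbb E(v_j^Tx)^2$ are at most $4J_T+2=o(m)$. None of the bounds depends on the method. □

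## 6 From the hidden chain to the lower bounds

Given a chain matrix $C$ and a small constant $\tau>0$, we use (5) with $C/\tau$ in place of $C$ and set

$$B=\frac{\tau}{\sqrt m}W=\frac1mUCV^T+\frac\tau{\sqrt m}Z. \tag{13}$$

Access to $B$ is equivalent to access to $W$. Below, $o(1)$ denotes a quantity tending to zero in probability, uniformly over methods.

We first recall the extremal example for CG [7] in the form we need.

**Lemma 6.1** *For $\kappa'>1$ there is a chain matrix $C$ with $r=q+1$ and $\|C\|^2=\kappa'-1$ such that $H=I+CC^T$ satisfies*

$$\|x-H^{-1}e_0\|_H\ge E_q(\kappa')\,\|H^{-1}e_0\|_H\qquad\text{whenever }x_{q+1}=0 .$$

*Proof* Let $1=\lambda_0<\dots<\lambda_{q+1}=\kappa'$ be the extreme points of $\mathcal T_{q+1}$ transferred to $[1,\kappa']$, and let $l_i$ be their Lagrange polynomials. The numbers $l_i(0)$ alternate in sign, so $\sum_i|l_i(0)|=1/E_q(\kappa')$. Thus the weights $\omega_i=E_q(\kappa')|l_i(0)|$ sum to one. Any polynomial $p$ of degree at most $q+1$ with $p(0)=1$ satisfies

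$$\Big(\sum_i\omega_ip(\lambda_i)^2\Big)^{1/2}\ge\sum_i\omega_i|p(\lambda_i)|\ge E_q(\kappa')\Big|\sum_il_i(0)p(\lambda_i)\Big|=E_q(\kappa').$$

Let $H$ be the irreducible symmetric tridiagonal matrix whose spectral measure at $e_0$ gives $\lambda_i$ a mass proportional to $\omega_i\lambda_i$. A vector with $x_{q+1}=0$ equals $\pi(H)e_0$ for a polynomial $\pi$ of degree at most $q$. Its relative error is the left-hand side above for $p(\lambda)=1-\lambda\pi(\lambda)$.

Finally, $H-I$ is positive semidefinite and singular. Its leading block of order $q+1$ is positive definite by strict interlacing. The nonzero columns of its Cholesky factor form $C$. □

*Proof of Theorem 2.1* Choose $\kappa'\in(1,\kappa)$ with $E_q(\kappa')\ge(1-\eta/2)E_q(\kappa)$, and take $C$ from Lemma 6.1. Choose $\theta$ so large that $\delta^2(\theta^{-1}+\gamma^2)(\kappa'-1)<\sigma^2$. With $B$ as in (13), put

$$A=\delta(\theta^{-1}+\gamma^2)^{1/2}B,\qquad \hat u=u_0/\sqrt m,\qquad h=\delta^2\hat u .$$

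Then $G=\delta^2M$ with $M=I+BB^T$, and $A$ is almost surely nonsingular.

Let $\hat U$ and $\hat V$ be the Gram–Schmidt orthonormalizations of $U$ and $V$. They differ from $U/\sqrt m$ and $V/\sqrt m$ by $o(1)$, and $\hat Ue_0=\hat u$. By (F4), with probability tending to one,

$$\|B-\hat UC\hat V^T\|\le3\tau .$$

For small $\tau$ this implies $\|A\|\le\sigma$. It also implies $\|M-M_0\|=\mathcal O(\tau)$, where $M_0=I+\hat UCC^T\hat U^T$ and the constant depends only on $\kappa$.

The relative error $e(M,y)$ of a vector $y$ is given by

$$e(M,y)^2=1+\frac{y^TMy-2\hat u^Ty}{\hat u^TM^{-1}\hat u}.$$

If $\|y\|>3$, then $e(M,y)\ge2$, because $M\succeq I$ and $\|\hat u\|=1$. Suppose that $\|y\|\le3$. The spectra of $M$ and $M_0$ lie in $[1,\kappa]$, so $e(M,y)^2\ge e(M_0,y)^2-\mathcal O(\tau)$. The range of $\hat U$ is invariant under $M_0$, which acts on it as $H$. Therefore

$$e(M_0,y)\ge\frac{\|\hat U^Ty-H^{-1}e_0\|_H}{\|H^{-1}e_0\|_H}.$$

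By Proposition 3.1, applied to $y/\max\{1,\|y\|\}$, the last coordinate of $\hat U^Ty$ is $o(1)$. Lemma 6.1 gives $e(M_0,y)\ge E_q(\kappa')-o(1)$.

Take $\tau$ small and then $m$ large. Conditioning on $\|A\|\le\sigma$ changes all probabilities by an amount tending to zero. □

*Proof of Theorem 2.2* Let $r+1=8(q+1)$, and let column $j$ of $C$ be $e_{j-1}-e_j$. Take $B$ from (13) and $b=\alpha u_0$, where $\alpha=(r+1)^{-1/2}$. Since $\|C\|<2$, for small $\tau$ we have $\|B\|\le2$ with probability tending to one. By (F4), with probability tending to one the noise term in (13) changes $f$ by at most $3\tau$ throughout the box.

We first bound the optimal value. Put $\xi_j=\alpha(1-j/(r+1))$ for $1\le j\le r$. Then $\|\xi\|^2\le1/3$. All entries of $\alpha e_0-C\xi$ equal $\alpha/(r+1)$, so this vector has norm $1/(r+1)$. The point

$$x^\circ=\sqrt{\pi/2}\,\|\xi\|\operatorname{sign}(V\xi)$$

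lies in the box, and $V^Tx^\circ/m=\xi+o(1)$ by the law of large numbers. Hence

$$\min f\le m^{-1/2}\|U(C\xi-\alpha e_0)\|+3\tau+o(1)=\frac1{8(q+1)}+3\tau+o(1).$$

Now put $y=\operatorname{sign}(u_0+\dots+u_q)$, with $\operatorname{sign}0=0$. By symmetry and the law of large numbers,

$$U^Ty/m=\varrho\,(e_0+\dots+e_q)+o(1),$$

where $(q+1)\varrho$ is the mean absolute value of a sum of $q+1$ random signs. The Khinchin inequality with its best constant [15] gives $\varrho\ge(2(q+1))^{-1/2}$. Also $C^T(e_0+\dots+e_q)=e_{q+1}$. For the output $x$ of the method,

$$f(x)\ge\frac{y^T(b-Bx)}m\ge\alpha\varrho-\varrho\,\frac{v_{q+1}^Tx}m-3\tau-o(1).$$

Here $\alpha\varrho\ge1/(4(q+1))$. Since $\|x\|\le\sqrt m$, Proposition 3.1 gives $v_{q+1}^Tx/m=o(1)$. Thus

$$f(x)-\min f\ge\frac1{8(q+1)}-6\tau-o(1).$$

Take $\tau$ small and $m$ large, and condition on $\|B\|\le2$. □

## 7 Conclusions

We have determined the best dimension-independent guarantee for the regularized normal equation under Assumptions A1 and A2 and the limit (3). It is the guarantee which regularization provides without any preconditioner. A better pivoting rule, a larger rank or a sparse approximation of the Schur complement cannot improve it within these limits. The practical gains reported in [6] are not contradicted, but a proof of such gains must use properties of the problems beyond $\sigma$, $\gamma$ and $\delta$, or a bound on their size.

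Three restrictions remain. The exponent in (3) halves with every round, so the theorems say nothing about problems of practical dimension. Nonlinear quantities such as the diagonal are delivered with at most $m^c$ bits, although products and rows are exact. Finally, probes are local in the rows only, and we do not know whether the bounds survive when column-local probes are allowed as well.
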